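# Sample-Optimal Identification of Active Models in Axis-Aligned Trees of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that fetches local Gaussian process models from a cloud must know which of them can become active near its reference. The existing method evaluates the model weights at random states, and its guarantee needs on the order of $R^d$ samples, where $d$ is the state dimension and $R$ the relative resolution. We determine how many samples are really needed when every gate of the tree is monotone in one coordinate and every active region contains a ball of known radius. For a convex set whose neighborhood meets $k$ models, a deterministic adaptive rule finds all active models with $O(k(d+\log R))$ samples, however the regions overlap. On balls, this order is optimal in the worst case, for $k$ up to exponential in $d$. The same upper bound holds for an entire non-convex tube if the overlaps are narrow and samples may leave the tube. On boxes without overlap, $O(k\log(kdR))$ samples suffice in expectation. These bounds count evaluations of the tree, not computation time.

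## I. INTRODUCTION

Learning-based controllers on small devices collect more data than they can store. Locally growing random trees of Gaussian processes (LoG-GPs) [2] offer a remedy, since only some of their local models contribute to the prediction at a given state. Lederer, Zhang, Tesfazgi and Hirche [1] exploit this by keeping the data in a cloud and transmitting only the models that can become active in a tube around the reference. The accuracy guarantee of the full tree is preserved as long as no such model is missed.

If the parameters of all gates can be read, these models can be found by a range search [3]. The method in [1] uses a weaker interface, which only reports the models active at a given state. It covers the tube by balls and draws uniform samples from each. Its guarantee [1, Theorem 1] requires on the order of $R^d$ samples per ball, even if only a few models are active. This raises the question of how many samples the interface itself demands.

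Related problems have been studied for disjoint regions. Tramèr et al. [4] extract decision trees from leaf identifiers by a line search for each leaf and coordinate, so that the dimension and the logarithm of the resolution multiply. Goldberg and Marmolejo-Cossío [5] learn convex partitions efficiently when the dimension or the number of regions is constant. The closest work is by Black, Mazumdar, Saha and So [6], who obtain a tight additive order $d+\log n$ for learning the partition of a decision tree with a constant number of leaves, where $n$ is their size parameter. In the present problem, the number of leaves is large, and only those near the tube should be paid for. Moreover, the regions overlap, so a model can remain undiscovered although the known regions already cover the tube.

We show that $O(k(d+\log R))$ samples suffice on any convex set, where $k$ is the number of nearby models, and we prove a matching lower bound on balls. The upper bound rests on two facts. First, a constant number of samples per model and direction exposes every hidden model. Second, the searches for all faces of all regions can share one budget, namely the description length of the relevant part of the tree. The second step applies the classical halving principle [7], [8].

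Section II states the problem, and Section III develops the method for convex sets. Tubes and boxes are treated in Section IV and lower bounds in Section V. Section VI concludes the paper.

## II. PROBLEM DESCRIPTION

We consider a finite binary tree whose leaves $l\in\mathbb L$ hold local models with means $\mu_l$ and variances $\sigma_l^2$. Each inner node $v$ has a gate $p_v:\mathbb R^d\to[0,1]$. The root has weight $1$, and a node with weight $\omega_v$ passes $(1-p_v)\omega_v$ to its *lower* child and $p_v\omega_v$ to its *upper* child. The prediction is

$$\tilde\mu(\boldsymbol x)=\frac{\sum_{l\in\mathbb L}\omega_l(\boldsymbol x)\sigma_l^{-2}(\boldsymbol x)\mu_l(\boldsymbol x)}{\sum_{l\in\mathbb L}\omega_l(\boldsymbol x)\sigma_l^{-2}(\boldsymbol x)}.\tag{1}$$

The active region of a node is $\mathbb X_v=\{\boldsymbol x:\omega_v(\boldsymbol x)>0\}$. It is the union of the regions of the leaves below $v$. We write $\mathbb A_{\boldsymbol x}=\{l:\boldsymbol x\in\mathbb X_l\}$ and $\mathbb A(\mathbb K)=\bigcup_{\boldsymbol x\in\mathbb K}\mathbb A_{\boldsymbol x}$. Further, $[n]=\{1,\dots,n\}$, $\boldsymbol e_j$ is the $j$-th unit vector, and a box is a product of intervals.

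**Assumption 1.** Each gate has the form $p_v(\boldsymbol x)=g_v(x_{j(v)})$ with an unknown coordinate $j(v)$ and an unknown non-decreasing function $g_v$.

This covers the saturating linear gates of [2] and makes all active regions boxes. We call $\{t:0<g_v(t)<1\}$ the *band* of the gate. Bands may be wide, and a whole subtree may lie inside the band of an ancestor. Assumption 1 is narrower than the Lipschitz condition in [1], but Section V shows that some such restriction is necessary.

**Assumption 2.** Every non-empty region $\mathbb X_l$ contains an open ball of known radius $r>0$.

The same quantity enters [1, Theorem 1] as $r_{\min}$.

Let $\mathbb K$ be a non-empty compact set and $\zeta>0$ a tolerance. Let $\mathbb K^+$ consist of the states within distance $2\zeta$ of $\mathbb K$, and suppose it lies in a ball of radius $\xi$. We define

$$k=|\mathbb A(\mathbb K^+)|,\qquad R=\frac{\xi}{\min\{r,\zeta\}}\ge2,\qquad \Lambda=\log_2(13dR).$$

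A *sample* is a state $\boldsymbol x$ at which $\mathbb A_{\boldsymbol x}$ is evaluated. The names of the models carry no information about the tree, and a model can be reported only after a sample has returned it. Without knowing $k$, we seek a set $\hat{\mathbb A}$ with

$$\mathbb A(\mathbb K)\subseteq\hat{\mathbb A}\subseteq\mathbb A(\mathbb K^+)\tag{2}$$

using as few samples as possible. By the first inclusion, restricting the sums in (1) to $\hat{\mathbb A}$ leaves the prediction unchanged on $\mathbb K$. The second inclusion limits the data to be transmitted.

## III. ADAPTIVE IDENTIFICATION OF ACTIVE MODELS

We first reduce the problem to a grid. We then show how to trace one active region and how to locate its faces cheaply. Finally, we prove that tracing the discovered models reveals all others.

### A. Reduction to a Grid

Let $h=\min\{r,\zeta\}/(2\sqrt d)$, and let $\mathbb S$ be the set of points of $h\mathbb Z^d$ within distance $2h$ of $\mathbb K$ in the maximum norm. A grid path changes one coordinate by one grid step at a time. It is *monotone* if every coordinate is monotone along it, so that it stays in every box containing its end points.

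**Lemma 1.** Under Assumptions 1 and 2, the following holds.

1. $\mathbb S\subseteq\mathbb K^+$ and $\mathbb A(\mathbb K)\subseteq\mathbb A(\mathbb S)$.
2. If $\mathbb K$ is convex, any two points of $\mathbb S$ are joined by a monotone path in $\mathbb S$.
3. If all bands have length at most $h$, every $l\in\mathbb A(\mathbb K)$ is the only active model at some point of $\mathbb S$, and $|\mathbb A_{\boldsymbol x}|\le2^d$ for all $\boldsymbol x$.

*Proof:* See Appendix A.

We rescale such that $\mathbb S\subseteq[n]^d$ with $n\le4\sqrt dR+1$. This gives $\log_2(8dn^2)\le2\Lambda$.

Now delete all nodes whose region misses $\mathbb S$, and bypass every node left with a single child. This does not change any set $\mathbb X_l\cap\mathbb S$. The resulting *reduced tree* has the leaves $\mathbb A(\mathbb S)$, hence at most $k$ of them. On the grid, each of its gates is described by a triple $(j,a,b)\in[d]\times[n]^2$, where

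$$\text{lower child: }x_j\le b,\qquad\text{upper child: }x_j\ge a,\qquad a\le b+1.\tag{3}$$

Samples in $\mathbb S$ cannot distinguish the two trees. Whenever all samples lie in $\mathbb S$, we therefore let $\mathbb X_v$ denote the grid boxes of the reduced tree.

### B. Tracing an Active Region

Several new models can appear in one sample, and singling one out by name could cost $\log k$ bits of the shared budget. We therefore trace a non-empty group $\mathbb G$ of models, which may shrink. To *test* a point $\boldsymbol y$, we sample it. If $\mathbb G\cap\mathbb A_{\boldsymbol y}\ne\emptyset$, the test is positive and $\mathbb G$ is replaced by this intersection. Otherwise, it is negative. Hence, the region of every model remaining in $\mathbb G$ contains all positive points and no negative point.

Algorithm 1 starts from a sample $\boldsymbol x$ with $\mathbb G\subseteq\mathbb A_{\boldsymbol x}$, which counts as positive, and shrinks an outer box $\mathbb O$. It uses a routine Exit, specified in Section III-C. Given a path from a positive to a negative point, Exit returns consecutive points that are positive and negative, respectively.

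> **Algorithm 1: Trace$(\boldsymbol x,\mathbb O)$**
>
> Declare all directions $(j,s)\in[d]\times\{\pm1\}$ open. While some direction $(j,s)$ is open, perform the following round.
>
> 1. Test a maximizer $\boldsymbol y$ of $sy_j$ over $\mathbb S\cap\mathbb O$.
> 2. If the test is positive, close all directions in which $\boldsymbol y$ is extreme in $\mathbb S\cap\mathbb O$.
> 3. Otherwise, apply Exit to a monotone path in $\mathbb S$ from $\boldsymbol x$ to $\boldsymbol y$. Let $(\boldsymbol u,\boldsymbol u+s'\boldsymbol e_i)$ be the result. Intersect $\mathbb O$ with $\{\boldsymbol z:s'z_i\le s'u_i\}$ and close $(i,s')$.

**Lemma 2.** Let $\mathbb K$ be convex, and let the initial box $\mathbb O$ contain the regions of all models in $\mathbb G$. Then every round closes an open direction, so there are at most $2d$ rounds. At the end, the following holds for each $l\in\mathbb G$ and each direction $(j,s)$.

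1. $\mathbb X_l\subseteq\mathbb O$, and some sample $\boldsymbol y\in\mathbb X_l$ maximizes $sy_j$ over $\mathbb S\cap\mathbb O$.
2. If $\boldsymbol z\in\mathbb S\cap\mathbb X_l$ and $\boldsymbol z+s\boldsymbol e_j\in\mathbb S\setminus\mathbb X_l$, then some sample has the form $\boldsymbol u+s\boldsymbol e_j$ with $\boldsymbol u\in\mathbb X_l$ and $u_j=z_j$.

*Proof:* See Appendix B.

### C. Shared Search for Faces

Bisection would spend about $\log_2(dn)$ samples on each of up to $2dk$ faces. However, all these faces originate from at most $k-1$ gates. To exploit this, we keep a list of *candidates*, initially all trees with gates (3) and at most $|\mathbb L|$ leaves. Any upper bound on $|\mathbb L|$ can be used, since it only keeps the list finite. A candidate with $m$ gates has mass $(8dn^2)^{-m}$.

Each candidate replays the procedure on the same samples with its own active sets, and thereby maintains its own group. It is discarded if its group is empty at the start of a trace, or if one of its test results differs from the observed one. The reduced tree is never discarded.

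For a path $\boldsymbol x^0,\dots,\boldsymbol x^m$, let $\pi_i$ be the fraction of the remaining mass for which a test of $\boldsymbol x^i$ would be positive. Then $\pi_0=1$ and $\pi_m=0$. An *attempt* picks $i$ with $\pi_i\ge1/2>\pi_{i+1}$ and tests $\boldsymbol x^{i+1}$. If this test is negative, it also tests $\boldsymbol x^i$. The attempt succeeds if the results are negative and positive, respectively. Exit repeats attempts with updated fractions until one succeeds.

**Lemma 3.** Over all calls of Exit, the unsuccessful attempts use at most $4k\Lambda-4$ samples.

*Proof:* See Appendix C.

### D. Sample Bound for Convex Sets

The complete procedure traces models until no sample shows an untraced one.

> **Algorithm 2: ActiveModels**
>
> 1. Sample one point of $\mathbb S$ and set $\hat{\mathbb A}=\emptyset$.
> 2. While some earlier sample $\boldsymbol x$ has $\mathbb A_{\boldsymbol x}\not\subseteq\hat{\mathbb A}$, set $\mathbb G=\mathbb A_{\boldsymbol x}\setminus\hat{\mathbb A}$, run Trace from $\boldsymbol x$ with the bounding box of $\mathbb S$, and add the final group $\mathbb G$ to $\hat{\mathbb A}$.
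> 3. Return $\hat{\mathbb A}$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\mathbb K$ be convex. Then Algorithm 2 ensures (2). All its samples lie in $\mathbb K^+$, and their number is at most

$$k\,\big(6d+4\log_2(13dR)\big).\tag{4}$$

*Proof:* See Appendix D.

The bound does not depend on the depth of the tree, its total size or the widths of the bands. Applying Algorithm 2 to each ball of the cover in [1] removes the failure probability caused by sampling. Since only convexity is needed, the balls may also be replaced by the ellipsoidal sub-level sets of a quadratic Lyapunov function.

**Remark 1.** The list of candidates is exponentially large. It can be dropped by implementing Exit as bisection. The result remains correct, and the bound becomes $1+2dk(1+\lceil\log_2(dn)\rceil)$.

For illustration, take $d=8$, which corresponds to the joint angles and velocities of the exoskeleton in [1], and suppose $R=100$. The guarantee of [1] then needs on the order of $10^{16}$ samples per ball. In contrast, (4) is below $102k$, and bisection needs at most $240k+1$ samples.

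## IV. SAMPLE BOUNDS FOR TUBES AND BOXES

When a tube is treated piece by piece, a model is paid for in every piece that it meets. This repetition can be avoided if the bands are narrow and samples may leave the tube.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let all bands have length at most $h$. For every non-empty compact set $\mathbb K$, a deterministic procedure ensures (2) with $O(k(d+\log R))$ samples from the bounding box of $\mathbb K^+$. The implied constant is absolute.

*Proof:* See Appendix E.

Thus, the length and shape of the reference matter only through the number of models visited and the logarithm of the diameter of the tube.

The term $kd$ in (4) pays for visiting the extreme points of each region separately. On a box, two corners are extreme in all directions, and the dependence on $d$ can become logarithmic.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $\mathbb K$ be a box. Then (2) can be ensured with samples from $\mathbb K^+$ as follows.

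1. If the tree has depth $D$, at most $k(3D+2+4\Lambda)$ samples suffice, for arbitrary bands.
2. If the regions $\mathbb X_l$ are pairwise disjoint, a randomized procedure that never errs uses at most $k(3\log_2(2k)+4\Lambda)$ samples in expectation, for arbitrary depth.

*Proof:* See Appendix F.

The second statement covers step gates, which are the limit of LoG-GP gates with vanishing bands. The regions can have on the order of $k\min\{k,d\}$ faces in total, so most faces are then never probed. They are deduced from the part of the box that is still uncovered, by starting each trace at a random corner of that part. The analysis uses a Kraft-type inequality, in the spirit of the satisfiability coding lemma [9].

**Remark 2.** With bisection as Exit, the proof of the second statement does not use the tree. Hence, any partition of $[n]^d$ into $k$ boxes can be reconstructed from an expected number of $O(k\log(2k)\log(2dn))$ label queries.

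## V. LOWER BOUNDS

In this section, $d\ge2$, the sets $\mathbb K$ and $\mathbb K^+$ are concentric balls of radii $\xi-2\zeta$ and $\xi$, and $r\le\zeta\le\xi/40$. A procedure may be randomized and uses at most $N$ samples. We call it *reliable* on a class of trees if, for every tree in the class, its samples return all of $\mathbb A(\mathbb K)$ with probability at least $1/2$.

**Theorem 4.** Let $q=2+\lfloor R/(20\sqrt d)\rfloor$ and $4\le k\le4q^{\lfloor d/2\rfloor}$. Consider the trees with Lipschitz gates that satisfy Assumptions 1 and 2 and have at most $k$ models active in $\mathbb K^+$. Every reliable procedure satisfies

$$N\ge c\,k\,(d+\log R),$$

with an absolute constant $c>0$, in each of the following cases.

1. It samples in $\mathbb K^+$, even if it observes the values of all weights.
2. It samples anywhere in $\mathbb R^d$, observes the active sets, and $k\ge4d$.

*Proof:* See Appendix G.

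Since $\log d\le d$, the bound (4) is optimal up to a constant factor in this range. The next result shows that both adaptivity and coordinate gates are needed to achieve it.

**Theorem 5.**

1. A procedure that chooses all samples in advance, and is reliable on the trees with $2d+1$ leaves and Lipschitz gates satisfying Assumptions 1 and 2, has $N\ge\frac12(0.95R/\sqrt d)^d$.
2. An adaptive procedure that samples in $\mathbb K^+$, and is reliable on the trees with a single saturating linear gate in an arbitrary direction, has $N\ge(\xi/(6\zeta))^{(d-1)/2}$.

*Proof:* See Appendix H.

In particular, no other fixed sampling distribution can remove the power $R^d$ from the guarantee in [1].

## VI. CONCLUSION

For trees with monotone coordinate gates, identifying the active models on a ball takes $\Theta(k(d+\log R))$ samples in the worst case, within the range of Theorem 4. The exponential cost of random sampling is therefore due to its lack of adaptivity. It remains open whether the optimal order can be attained in polynomial time. We also do not know whether Theorem 2 and the second part of Theorem 3 extend to wide bands.

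## APPENDIX

### A. Proof of Lemma 1

*Part 1.* We have $\mathbb S\subseteq\mathbb K^+$ because $2h\sqrt d\le\zeta$. Let $\boldsymbol x\in\mathbb X_l\cap\mathbb K$, and let $\alpha_j<\beta_j$ be the possibly infinite end points of the $j$-th side of $\mathbb X_l$. Since $\beta_j-\alpha_j\ge2r\ge4h$, the interval $(\alpha_j+h,\beta_j-h)$ contains a grid value $z_j$ with $|z_j-x_j|\le2h$. Hence $\boldsymbol z\in\mathbb S\cap\mathbb X_l$.

*Part 2.* A grid point belongs to $\mathbb S$ if and only if the closed cell of side $h$ centered at it meets the convex set $\mathbb K'=\mathbb K+[-3h/2,3h/2]^d$. Let $\boldsymbol z\ne\boldsymbol z'$ belong to $\mathbb S$, and follow a segment in $\mathbb K'$ from the cell of $\boldsymbol z$ to that of $\boldsymbol z'$. For each $j$ with $z_j\ne z_j'$, the segment reaches the hyperplane that bounds the first cell on the side of $z_j'$.

The first point on any of these hyperplanes still lies in the cell of $\boldsymbol z$. It therefore also lies in the cell of a neighbor that is one step closer to $\boldsymbol z'$. This neighbor belongs to $\mathbb S$, and induction on the number of steps yields the path.

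*Part 3.* Take $\boldsymbol z$ from part 1, and consider a gate in coordinate $j$ at which the path to $l$ takes the lower child. Then $g_v<1$ on $(-\infty,\beta_j)$. As the band has length at most $h$ and $z_j<\beta_j-h$, we get $g_v(z_j)=0$. Upper children are symmetric. Thus $\omega_l(\boldsymbol z)=1$, and no other model is active at $\boldsymbol z$.

Next, suppose that a state $\boldsymbol x$ lies in the bands of two gates in the same coordinate on one path of nodes active at $\boldsymbol x$. At the deeper gate, take the child opposite to the choice made at the other gate. Its region contains $\boldsymbol x$ and has a side of length at most $2h<2r$, which contradicts Assumption 2. So the active nodes branch at most $d$ times along any path, which gives $|\mathbb A_{\boldsymbol x}|\le2^d$. ∎

### B. Proof of Lemma 2

Fix $l$ in the final group. If Exit returns $(\boldsymbol u,\boldsymbol u+s'\boldsymbol e_i)$, the box $\mathbb X_l$ ends at $u_i$ in direction $(i,s')$. Hence $\mathbb X_l\subseteq\mathbb O$ holds throughout.

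Whenever a direction is closed, a positive sample is extreme in that direction in $\mathbb S\cap\mathbb O$, namely $\boldsymbol y$ in step 2 and $\boldsymbol u$ in step 3. It stays extreme as $\mathbb O$ shrinks. This proves statement 1.

Step 2 closes an open direction by construction. Suppose that the direction $(i,s')$ in step 3 had been closed before, with extreme positive sample $\boldsymbol y'$. The path lies in $\mathbb S\cap\mathbb O$, so $s'u_i+1\le s'y_i'$. The box $\mathbb X_l$ contains $\boldsymbol u$ and $\boldsymbol y'$, and hence also the negative point $\boldsymbol u+s'\boldsymbol e_i$. This is a contradiction, so every round closes an open direction.

In statement 2, the box $\mathbb X_l$ ends at $z_j$ in direction $(j,s)$. If this direction was closed in step 3, the returned pair has the required form. Otherwise, it was closed in step 2, and $\mathbb O$ was never cut in this direction.

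For this last case we need the initial box to contain $\mathbb S$, as it does in Algorithm 2. **Statement 2 is claimed and used only under this additional condition.** Then $\boldsymbol z+s\boldsymbol e_j\in\mathbb S\cap\mathbb O$, so the extreme sample $\boldsymbol y\in\mathbb X_l$ has $sy_j\ge sz_j+1$. This contradicts that $\mathbb X_l$ ends at $z_j$. ∎

### C. Proof of Lemma 3

There are at most $4^m(dn^2)^m$ candidates with $m$ gates, so the initial total mass is at most $2$. The reduced tree has mass at least $(8dn^2)^{-(k-1)}$.

If the test of $\boldsymbol x^{i+1}$ is positive, the fraction $\pi_{i+1}<1/2$ of the mass remains. If it is negative, the groups of the remaining candidates are unchanged. A subsequent negative test of $\boldsymbol x^i$ then leaves at most the fraction $1-\pi_i\le1/2$ of the mass present before the attempt.

Each unsuccessful attempt thus at least halves the mass. Their number is at most

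$$1+(k-1)\log_2(8dn^2)\le k\log_2(8dn^2)-2\le2k\Lambda-2,$$

and each uses at most two samples. ∎

### D. Proof of Theorem 1

Every trace adds a new model to $\hat{\mathbb A}$, so there are at most $k$ traces. Each has at most $2d$ rounds, and a round uses at most three samples apart from unsuccessful attempts. Adding the first sample and applying Lemma 3 gives (4).

At termination, $\hat{\mathbb A}$ consists of all models returned by any sample, and Lemma 2 applies to each of them. By Lemma 1, it remains to show that $\hat{\mathbb A}$ contains every leaf of the reduced tree.

Suppose otherwise. Since $\hat{\mathbb A}\ne\emptyset$, there is a deepest node $v$ with leaves below it both inside and outside $\hat{\mathbb A}$. All leaves below one child belong to $\hat{\mathbb A}$, and none below the other. By symmetry, let the former be the lower child $v^-$ and the latter the upper child $v^+$. Then no sample lies in $\mathbb X_{v^+}$. Let $(j,a,b)$ be the gate of $v$, and recall that the regions of both children meet $\mathbb S$.

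*Case 1: all points of $\mathbb S\cap\mathbb X_v$ satisfy $x_j\le b$.* Pick $\boldsymbol z\in\mathbb S\cap\mathbb X_{v^+}$. Then $\boldsymbol z\in\mathbb X_{v^-}$, so $\boldsymbol z\in\mathbb X_l$ for a leaf $l$ below $v^-$. By the first statement of Lemma 2, some sample $\boldsymbol y\in\mathbb X_l\subseteq\mathbb X_v$ has $y_j\ge z_j\ge a$. This sample lies in $\mathbb X_{v^+}$.

*Case 2: some point of $\mathbb S\cap\mathbb X_v$ satisfies $x_j>b$.* Join a point of $\mathbb S\cap\mathbb X_{v^-}$ to it by a monotone path in $\mathbb S$. The path stays in $\mathbb X_v$ and contains a step from some $\boldsymbol z$ to $\boldsymbol z+\boldsymbol e_j$ with $z_j=b$. We have $\boldsymbol z\in\mathbb X_l$ for a leaf $l$ below $v^-$, and $\boldsymbol z+\boldsymbol e_j\notin\mathbb X_l$.

By the second statement of Lemma 2, there is a sample $\boldsymbol u+\boldsymbol e_j$ with $\boldsymbol u\in\mathbb X_l$ and $u_j=b$. The box $\mathbb X_v$ contains $\boldsymbol u$ and $\boldsymbol z+\boldsymbol e_j$, and hence this sample. Since $b+1\ge a$, the sample lies in $\mathbb X_{v^+}$.

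Both cases give a contradiction. ∎

### E. Proof of Theorem 2

We maintain a set of *selected* models, each with an inner grid box $\mathbb I_l$ contained in its region in the original tree. A candidate is now a tree with gates (3), together with one of its leaves for each selected model. The initial masses are as in Section III-C. The *true* candidate is the reduced tree with the correct assignment.

For a candidate and a triple $(l,j,s)$, let $\tau$ be the maximum of $sx_j$ over the points of $\mathbb S$ in the leaf assigned to $l$. The triple is *pending* for this candidate if $\tau>\max_{\boldsymbol x\in\mathbb I_l}sx_j$. While the inner boxes do not cover $\mathbb S$, we perform one of two steps.

*Step A* applies if some triple is pending for at least half of the mass. Let $\tau^*$ be a weighted median of $\tau$ among these candidates. Take a point of $\mathbb I_l$, replace its $j$-th coordinate by $s\tau^*$, and sample the result.

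- If $l$ is inactive, discard the candidates with $\tau\ge\tau^*$. The true candidate is not among them, because the region of $l$ is a box.
- If $l$ is active, enlarge $\mathbb I_l$ to the smallest box that also contains the sample. Halve the mass of every candidate for which the triple was pending with $\tau\le\tau^*$. For these candidates, it is never pending again.

In either case, the total mass is multiplied by at most $7/8$.

*Step B* applies otherwise. Sample an uncovered point $\boldsymbol x\in\mathbb S$.

- If a selected model $l$ is active, then $\boldsymbol x$ lies beyond $\mathbb I_l$ in some direction $(j,s)$. Keep only the candidates for which $(l,j,s)$ is pending. They include the true one and carry less than half of the mass.
- If no selected model is active, select some $l\in\mathbb A_{\boldsymbol x}$ and set $\mathbb I_l=\{\boldsymbol x\}$. Split the mass of each candidate equally among the assignments of $l$ to its leaves active at $\boldsymbol x$. The total mass is unchanged.

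There are at most $k$ selections. By Lemma 1, each divides the mass of the true candidate by at most $2^d$. This mass is also halved at most once for each of the at most $2dk$ triples. It therefore stays at least $(8dn^2)^{-(k-1)}2^{-3dk}$. As the initial total mass is at most $2$, the number of samples is at most

$$k+\frac{3dk+2k\Lambda}{\log_2(8/7)}=O(k(d+\log R)).$$

We return the selected models, all of which belong to $\mathbb A(\mathbb S)$. Their regions cover $\mathbb S$, so they include every model that is the only active one at some point of $\mathbb S$. Lemma 1 now gives (2). ∎

### F. Proof of Theorem 3

Here $\mathbb S$ is a grid box. In a round for the direction $(j,s)$, choose $\boldsymbol y$ as the corner of $\mathbb O$ that maximizes $sy_i$ for all $i$. At most two rounds of a trace are then positive, and each costs one sample. Every other round finds a new face of $\mathbb X_l$ that cuts the initial box. It costs at most three samples apart from unsuccessful attempts.

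*Part 1.* Each such face stems from a different gate on the path to $l$. A trace thus costs at most $2+3D$ samples, and the claim follows as in Appendix D.

*Part 2.* We identify each region with its intersection with $\mathbb S$. Let $\mathbb U$ be the part of $\mathbb S$ outside the regions determined so far. It is the disjoint union of the remaining regions.

While $\mathbb U\ne\emptyset$, set $\mathbb U_0=\mathbb U$ and proceed for $j=1,\dots,d$ as follows. Let $m_j$ and $M_j$ be the smallest and largest $j$-th coordinate in $\mathbb U_{j-1}$. Draw $x_j$ uniformly from $\{m_j,M_j\}$, and set $\mathbb U_j=\{\boldsymbol z\in\mathbb U_{j-1}:z_j=x_j\}$. This yields a point $\boldsymbol x\in\mathbb U$, whose sample returns a new model $l$.

The box $\mathbb O=\prod_j[m_j,M_j]$ contains $\mathbb X_l$. Indeed, for $\boldsymbol z\in\mathbb X_l$, the point $(x_1,\dots,x_{j-1},z_j,\dots,z_d)$ lies in $\mathbb X_l$ and hence in $\mathbb U_{j-1}$, so $z_j\in[m_j,M_j]$. We run Trace$(\boldsymbol x,\mathbb O)$. By the first statement of Lemma 2, it ends with $\mathbb O=\mathbb X_l$.

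Let $F$ be the number of coordinates $j$ for which the $j$-th side of $\mathbb X_l$ misses $m_j$ or $M_j$. Each side contains $x_j$, so exactly $F$ faces cut the initial box. Including the sample $\boldsymbol x$, the model costs at most $3+3F$ samples apart from unsuccessful attempts.

It remains to bound $F$. For each remaining model $l'$, define

- $c_j(l')=0$ if the $j$-th side of $\mathbb X_{l'}$ misses $x_j$;
- $c_j(l')=1$ if it contains both $m_j$ and $M_j$;
- $c_j(l')=2$ otherwise.

Given $\mathbb U$ and $x_1,\dots,x_{j-1}$, the expectation of $c_j(l')$ is at most $1$. The product $\prod_jc_j(l')$ equals $2^F$ for $l'=l$ and vanishes for every other $l'$. Therefore,

$$\mathbb E\big[2^F\mid\mathbb U\big]=\sum_{l'}\mathbb E\Big[\prod_{j=1}^dc_j(l')\,\Big|\,\mathbb U\Big]\le k.$$

Jensen's inequality gives $\mathbb E[F\mid\mathbb U]\le\log_2k$. Summing over at most $k$ models and applying Lemma 3 proves the bound. The procedure stops exactly when all of $\mathbb A(\mathbb S)$ has been found. ∎

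### G. Proof of Theorem 4

Scale such that $\mathbb K^+$ is the unit ball around the origin. Then $r=1/R$, and $\mathbb K$ has radius at least $0.95$. We construct random trees and bound the success probability of deterministic procedures. This suffices by averaging over the internal randomness.

Let $G(j,\alpha,\beta)$ be the gate that rises linearly from $0$ at $x_j=\alpha$ to $1$ at $x_j=\beta$. A *cut* at $x_j=t$ applies $G(j,t-r,t)$ and then $G(j,t,t+r)$ to the upper child. It produces the disjoint parts $\{x_j<t\}$ and $\{x_j>t\}$ and a *spacer* $\{|x_j-t|<r\}$.

Let $m=\lfloor d/2\rfloor$ and $k_0=\lfloor k/4\rfloor\le q^m$. Starting from $\mathbb R^d$, cut one part at a time, using coordinates $j\le m$ and values $t\in\{0,2r,\dots,2r(q-2)\}$, until there are $k_0$ parts. We call these parts *columns*.

The resulting column tree has $2k_0-1$ leaves, and all sides have length at least $2r$. The columns are pairwise disjoint and unrestricted in the coordinates $j>m$. Each contains a point of norm less than $0.1$, since $2r(q-2)\sqrt m<0.1$.

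*The term $k\log R$.* Fix $M=\lfloor R/2\rfloor\ge20$ disjoint open intervals of length $2r$ in $[-1/2,1/2]$. Cut each column in coordinate $d$, with the spacer occupying one of these intervals, chosen uniformly and independently. The tree has $4k_0-1$ leaves, and all new spacers meet $\mathbb K$.

A sample anywhere in $\mathbb R^d$ lies in at most one column. Even if weights are observed, it has at most three possible responses, according to whether it lies below, above or in the new spacer. In the last case, it determines the position of that spacer. A successful run hits all $k_0$ spacers and thus determines the tree. The success probability is therefore at most $3^N/M^{k_0}$, which gives

$$N\ge k_0\log_3(M/2)\tag{5}$$

in both cases of the theorem.

*The term $kd$ in case 1.* Choose a column and a coordinate $j>m$ uniformly, and apply $G(j,0.9,0.95)$ to this column. The lower child keeps the name of the column. The region of the upper child meets $\mathbb K$.

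Within the unit ball, the $k_0(d-m)$ possible upper regions are pairwise disjoint, because $2\cdot0.9^2>1$. Until the chosen one is hit, all responses equal those of the column tree. The success probability is thus at most $N/(k_0(d-m))$, so

$$N\ge k_0d/4.\tag{6}$$

*The term $kd$ in case 2.* For $j>m$, define a *comb* as follows. First apply a gate that rises linearly from $0$ at $x_j=0.9$ to $1/2$ at $x_j=0.95$ and is constant otherwise. Its lower child has the same region as its parent. Starting at its upper child, apply $G(i,0.5,0.6)$ for all $i>m$, $i\ne j$, in increasing order, always continuing at the lower child.

We call the upper children of the latter gates *teeth*, and the remaining leaf the *tip*. On the tip, $x_j>0.9$ and $x_i<0.6$ for all these $i$. The teeth miss the unit ball, since $0.9^2+0.5^2>1$.

The constant gate $1/2$ *duplicates* a region. We build a base tree from $1+d-m$ duplicates of $\mathbb R^d$. The first carries the column tree. Each of the others carries the comb of one coordinate $j>m$. Every tooth of these combs is subdivided by the column tree, and every resulting intersection of a tooth with a column is duplicated.

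Now choose a column $\mathbb C$ and a coordinate $j>m$ uniformly, and modify the base tree in two places.

- In the first duplicate, attach the comb of coordinate $j$ to $\mathbb C$.
- In the duplicate belonging to $j$, undo the duplication of all intersections of teeth with $\mathbb C$.

The teeth added by the first change have exactly the regions removed by the second, and we give them the same names. So the modified tree has the same named regions as the base tree, plus one tip inside $\mathbb C$, which meets $\mathbb K$.

Assumptions 1 and 2 hold, and at most $2k_0+2(d-m)\le k$ models are active in the unit ball. The $k_0(d-m)$ possible new tips are pairwise disjoint in all of $\mathbb R^d$. Until the chosen one is hit, all active sets equal those of the base tree. Hence (6) holds again.

Combining (5) and (6) proves the theorem. ∎

### H. Proof of Theorem 5

*Part 1.* Any open axis-parallel cube of side $2r$ is a leaf region of an admissible tree with $2d+1$ leaves. To obtain it, perform one cut from Appendix G in each coordinate, always continuing in the spacer.

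The ball $\mathbb K$ contains a cube of side $1.9\xi/\sqrt d$. In a tiling by cubes of side $2r$, at least $(0.95R/\sqrt d)^d$ open cubes therefore meet $\mathbb K$. Samples chosen in advance must hit each of them with probability at least $1/2$, and each sample hits at most one.

*Part 2.* Let $\boldsymbol w$ be uniform on the unit sphere, and let the gate be positive exactly where $\boldsymbol w^T\boldsymbol x>\xi-3\zeta$, with the origin at the center of $\mathbb K$. The upper region meets $\mathbb K$, and the responses do not depend on $\boldsymbol w$ until it is hit.

We use the standard bound $\Pr(w_1\ge t)\le\frac12(1-t^2)^{(d-1)/2}$ for spherical caps with $t\in[0,1]$. Setting $t=1-3\zeta/\xi$, a fixed sample in $\mathbb K^+$ hits the upper region with probability at most $\frac12(6\zeta/\xi)^{(d-1)/2}$. A union bound over the $N$ samples gives the claim. ∎

## REFERENCES

[1] A. Lederer, M. Zhang, S. Tesfazgi, and S. Hirche, "Networked online learning for control of safety-critical resource-constrained systems based on Gaussian processes," arXiv:2202.11491, 2022.

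[2] A. Lederer, A. J. Ordóñez Conejo, K. Maier, W. Xiao, J. Umlauft, and S. Hirche, "Gaussian process-based real-time learning for safety critical applications," in *Proc. International Conference on Machine Learning*, 2021.

[3] J. L. Bentley, "Multidimensional binary search trees used for associative searching," *Communications of the ACM*, vol. 18, no. 9, 1975.

[4] F. Tramèr, F. Zhang, A. Juels, M. K. Reiter, and T. Ristenpart, "Stealing machine learning models via prediction APIs," in *Proc. USENIX Security Symposium*, 2016.

[5] P. W. Goldberg and F. J. Marmolejo-Cossío, "Learning convex partitions and computing game-theoretic equilibria from best response queries," in *Proc. Conference on Web and Internet Economics*, 2018.

[6] H. Black, A. Mazumdar, B. Saha, and G. So, "Query complexity of learning axis-aligned partitions," arXiv:2610.35495, 2026.

[7] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

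[8] T. Hegedüs, "Generalized teaching dimensions and the query complexity of learning," in *Proc. Conference on Computational Learning Theory*, 1995.

[9] R. Paturi, P. Pudlák, and F. Zane, "Satisfiability coding lemma," in *Proc. IEEE Symposium on Foundations of Computer Science*, 1997.
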